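# Hebbian Learning or Universal Dynamics: A Dichotomy for Scalar and Forgetting Synapses in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A local learning law is *unconditionally stable* if bounded trajectories approach the equilibrium set in every symmetric Cohen–Grossberg network that learns with it. Kosko's ABAM theorem shows that the signal Hebb law has this property. We find all laws that have it in two classes of smooth, velocity-free laws: *scalar* laws, whose only state is the weight, and *forgetting* laws, which have finitely many state variables and lose their initial conditions exponentially. Such a law is unconditionally stable if and only if $\oint uv\,dm\ge 0$ on every cycle, where $u,v$ are the neuronal signals and $m$ is the weight. For a scalar law this says that a threshold on the product $uv$ decides the direction of learning. Every other law in the two classes is dynamically universal. A single synapse obeying it, in a suitably built Hopfield circuit with all other synapses fixed and symmetric, sustains an attractor whose return map approximates any prescribed diffeomorphism of a closed manifold. This covers the competitive and Oja laws with logistic signals of any finite steepness. The differential Hebb and differential competitive laws are also shown to be universal. For scalar laws and positive signals, two neurons without fixed synapses already detect instability. In both classes the same inequality decides whether time-averaged drift on compact sets vanishes with the noise.

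## I. UNCONDITIONAL STABILITY IN SYNAPSES, CIRCUITS, AND ENGINES

Which learning laws can be trusted in a feedback network? Is the product in Hebb's law a convenience of proof, or does stability demand it? If a law is unsafe, how many synapses must obey it before equilibrium is lost? What can take the place of equilibrium?

Kosko [15] singled out the joint equilibration of neurons and synapses as the main problem of unsupervised feedback learning. His adaptive bidirectional associative memory (ABAM) theorem solves it for the signal Hebb law. His other three laws are competitive, differential Hebbian, and differential competitive learning. For these he needed binary signals, conditions on signal accelerations, or a resemblance to simpler laws. It remained open whether these restrictions belong to the proofs or to the laws.

We show that they belong to the laws. Within the scalar and forgetting classes defined below, one inequality separates the unconditionally stable laws from the rest. If it holds, no network can sustain a bounded oscillation. If it fails, one synapse can sustain approximately any smooth discrete-time dynamics.

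The reason is energetic. Neurons with fixed symmetric connections only dissipate energy. A synapse of weight $m$ between signals $u$ and $v$ does work $\int m\,d(uv)$ on them. If it can do positive work around a cycle, it can be run as an engine. We build a circuit that holds the synapse stably on such a cycle and then gear an arbitrary dynamical system to it.

Earlier stability results give sufficient conditions. They use Lyapunov functions for Hebbian laws [7], [15] or contraction estimates [3], [16]. Clark and Abbott [4] study plasticity-induced chaos in large random asymmetric networks by mean-field theory. We know of no earlier necessary and sufficient condition on the law.

The energy balance behind our sufficiency proof comes from Willems's dissipativity theory [25], in the counterclockwise form studied by Angeli [1]. The closest necessity results are the converse passivity theorems of Colgate and Hogan [6] and of Khong and van der Schaft [14]. These allow arbitrary passive environments and concern linear or input-output stability. Here the environment must consist of first-order sigmoid neurons, and the conclusion is a prescribed attractor.

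Networks with arbitrary asymmetric weights are known to be universal, both on finite time intervals [11] and on invariant manifolds [24]. We borrow the invariant-manifold strategy. Fixed symmetric networks can compute during their transients [21], but they must stop. Our use of Nash's embedding theorem follows an idea of Tao [23] for Hamiltonian potential wells.

## II. LOCAL LEARNING LAWS AND THE HEBB INEQUALITY

Smooth means $C^\infty$. Signals take values in a fixed bounded open interval $I$. A synapse sees a signal pair $s=(u,v)\in I^2$, whose *Hebb product* is $p(s)=uv$. It has a state $w$ in an open set $\Omega\subset\mathbb R^k$ and a smooth weight $m(w)$. A *local learning law* is an equation

$$\dot w=F(w,s,\dot s) \tag{1}$$

with $F$ smooth. It is *velocity-free* if $F$ does not depend on $\dot s$.

A *cycle* is a smooth periodic pair $(s(t),w(t))$ that satisfies (1). Its *work* is

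$$A=\oint m\,dp=-\oint p\,dm .$$

The law obeys the *Hebb inequality* if

$$\oint uv\,dm\ge 0\quad\text{on every cycle.} \tag{2}$$

### A. Scalar Laws

A *scalar law* is any smooth law $\dot m=F(m,u,v)$ on an open interval of weights. Examples are the signal Hebb law $\dot m=-m+uv$ and the competitive law $\dot m=v(u-m)$.

*Threshold Lemma:* For a scalar law the following are equivalent.

1. The Hebb inequality holds.
2. $F(m,P)>0>F(m,Q)$ implies $p(P)\ge p(Q)$.
3. Some function $\theta$ satisfies, for all $m,u,v$,

$$[uv-\theta(m)]\,F(m,u,v)\ge0. \tag{3}$$

If these hold, $\theta$ can be chosen bounded and lower semicontinuous, with (3) strict wherever $F\neq0$. If they fail, some cycle has $A>0$ and has $\dot p\,\dot m>0$ at some time.

*Proof.* Clearly 3 implies 2. Assume 2, and put $\theta(m)=\sup\{p(Q):F(m,Q)<0\}$, with the value $\inf_{I^2}p$ if the set is empty. This function is bounded and lower semicontinuous, and it satisfies (3). The sets where $F(m,\cdot)$ is positive or negative are open, and $p$ has no local extremum. So (3) is strict where $F\ne0$.

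Let $\Theta$ be an indefinite integral of $\theta$. Along a smooth path, $\int\theta(m)\dot m\,dt$ equals the change in $\Theta(m)$. This holds for continuous $\theta$ and passes to bounded increasing limits. Hence $\oint p\,dm=\oint(p-\theta)F\,dt\ge0$. Thus 2 implies 1 and 3.

Now let 2 fail at $m_0,P,Q$. Choose $m_-<m_0<m_+$ so that $F(\cdot,P)>0>F(\cdot,Q)$ on a neighborhood of $[m_-,m_+]$. Start at $m_0$ and hold $s=P$ until $m=m_+$. Move $s$ smoothly to $Q$ along a fixed path in a short time $\delta$. Hold it until $m=m_-$, return to $P$ in time $\delta$, and wait until $m=m_0$. This is a cycle, and as $\delta\to0$

$$A\to[p(Q)-p(P)](m_+-m_-)>0 .$$

So 1 fails. Choose the path so that $p$ first increases as it leaves $P$. Then $\dot p\,\dot m>0$ there. Q.E.D.

### B. Forgetting Laws

Synapses may carry hidden variables such as eligibility traces. A velocity-free law is *forgetting* if the following holds for each compact square $D\subset I^2$. Every compact subset of $\Omega$ lies in a compact convex set $\Omega_1\subset\Omega$ that is forward invariant under all piecewise continuous inputs in $D$. Along all these solutions, the transition matrix of $\dot\zeta=F_w\zeta$ over elapsed time $t$ has norm at most $Ce^{-\lambda t}$. The constants $C,\lambda>0$ depend only on $D$ and $\Omega_1$.

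By convexity, two solutions in $\Omega_1$ with the same input approach each other at this rate. For $T$-periodic inputs, a power of the period map is therefore a contraction, uniformly in the input. So each such input has a unique periodic response in $\Omega_1$. By Gronwall's inequality, this response and its work $-\oint p\,m_wF\,dt$ depend continuously on the input in $L^1[0,T]$. In particular, (2) extends from smooth to piecewise continuous inputs.

### C. Differential Laws

We also treat the signal-velocity laws of [15], with $w=m\in\mathbb R$. These are the *differential Hebb* laws

$$\dot m=-m+\beta uv+\dot u\dot v,\qquad \beta\in\{0,1\}, \tag{4}$$

and the *differential competitive* law

$$\dot m=\dot v\,(u-m). \tag{5}$$

For brevity, call a law *active* if it is (4), or (5), or a scalar or forgetting law that violates (2).

## III. SYMMETRIC NETWORKS AND GRADIENT CIRCUITS

A *signal function* is a smooth map $S$ of $\mathbb R$ onto $I$ with $S'>0$. A *network* has Cohen–Grossberg [5] activation dynamics

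$$\dot x_i=-a_i(x_i)\Big[b_i(x_i)-\sum_j(T_{ij}+m_{ij})S_j(x_j)\Big], \tag{6}$$

with smooth $a_i>0$ and $b_i$, and constant $T_{ij}=T_{ji}$. Some pairs of distinct neurons carry a plastic synapse $e=(i,j)$. Its state $w_e$ obeys (1) with $s_e=(S_i,S_j)$, and $m_{ij}=m_{ji}=m_e=m(w_e)$. For all other pairs $m_{ij}=0$. This includes the two-field models of [15, (21), (22), (27), (28)], where $T_{ij}$ represents the connections within each field.

A *Hopfield circuit* [13] has one common signal function, $T_{ii}=0$, and

$$C_i\dot x_i=-x_i/R_i+J_i+\sum_j(T_{ij}+m_{ij})S(x_j), \tag{7}$$

with constants $C_i,R_i>0$ and constant inputs $J_i$.

A trajectory is *bounded* if it stays in a compact subset of the state space for $t\ge0$. A law is *unconditionally stable* if, in every network whose plastic synapses obey it, all velocities $\dot x_i$ and $\dot w_e$ tend to zero along every bounded trajectory.

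### A. Attracting Manifolds

Let $r\ge1$. A closed invariant $C^r$ manifold $M$ is *$r$-attracting* if there are rates $\lambda>r\mu\ge0$ with two properties. The linearized flow on the quotient normal bundle has norm $O(e^{-\lambda t})$. The backward linearized flow on $TM$ has norm $O(e^{\mu t})$. If the normal linearization is block triangular, any rate below the decay rates of all its diagonal blocks can serve as $\lambda$.

We use two classical theorems.

*Persistence* [8], [12, Theorem 4.1]: An $r$-attracting manifold attracts a neighborhood of itself. Every $C^r$-close vector field has a $C^r$-close $r$-attracting manifold.

*Slow manifolds* [9]: Let $\dot z=\epsilon^{-1}X_0(z)+X_1(z,\epsilon)$ be smooth. Suppose $X_0$ vanishes on a manifold, and the eigenvalues of $DX_0$ transverse to it have nonzero real parts. For small $\epsilon>0$, any compact piece of it perturbs to a locally invariant manifold of any prescribed finite smoothness. The vector field on this manifold converges, with that many derivatives, to the tangential projection of $X_1(\cdot,0)$ along the range of $DX_0$. If the real parts are negative, the manifold attracts at a rate of order $1/\epsilon$.

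### B. Gradient Circuits

Fix a signal function $S$, and give a neuron the coordinate

$$y_i=\sqrt{C_i}\int_0^{x_i}\sqrt{S'(\xi)}\,d\xi . \tag{8}$$

Once $C_1$ and $C_2$ are chosen, $u=S(x_1)$ is a function of $y_1$ and $v=S(x_2)$ is a function of $y_2$. A *gradient circuit* is a system

$$\dot y=-\nabla U(y)+m(w)\nabla p(y),\qquad \dot w=F(w,s,\dot s), \tag{9}$$

where $U$ is any smooth function on an open subset of $\mathbb R^d$ on which $s$ is defined.

Hopfield circuits can imitate all gradient circuits. We use fast hidden neurons to shape the energy, as Krotov and Hopfield [17] do. The constraint is that their resistances must be positive.

*Realization Lemma:* Let (9) have an $r$-attracting manifold, and let $\delta>0$. Then some Hopfield circuit with signal function $S$, one plastic synapse, and all $R_iC_i<\delta$ has an $r$-attracting manifold. In the coordinates $(y,w)$ of its first $d$ neurons and its synapse, this manifold and the vector field on it are $\delta$-close in $C^r$ to those of (9).

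*Proof.* Take $C_3,\dots,C_d$ so large that the coordinates (8) cover a neighborhood of the manifold. Put $V_i=S(x_i)$ and $E(V)=U(y)$. The first equation in (9) becomes

$$C_i\dot x_i=-\partial E/\partial V_i+m\,\partial(V_1V_2)/\partial V_i .$$

After a cutoff away from the manifold, we may work on a compact box in $I^d$. Let $\Psi'=S^{-1}$ and $G'=S$. We claim that, up to a constant, $E$ is a $C^{r+1}$ limit on this box of functions

$$\tilde E=\kappa\sum_i\Psi(V_i)-J\cdot V-\sum_h c_hG(\alpha_h\cdot V+\beta_h),\qquad c_h>0, \tag{10}$$

with $\kappa$ as large as we please.

We may assume that $E$ is a polynomial. Powers of linear forms span the polynomials, so $E=\sum_jP_j(\ell_j\cdot V)$ with one-variable polynomials $P_j$. On intervals slightly larger than those needed, make three choices in turn:

- Choose $L$ so that each $Lt^2-P_j(t)$ is convex.
- Choose $L'$ so that $L'|V|^2-L\sum_j(\ell_j\cdot V)^2$ is a sum of squares of linear forms.
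- Choose $\kappa$ so large that $\kappa\Psi(t)-L't^2$ is convex. This is possible because $\Psi''>0$.

Adding these expressions writes $\kappa\sum_i\Psi(V_i)-E$ as a finite sum of terms $H(\ell\cdot V)$ with $H$ smooth and convex.

Cut off each $H''$ to a smooth nonnegative function of compact support. Its convolutions with the probability densities $\lambda S'(\lambda t)/|I|$ converge to it with all derivatives as $\lambda\to\infty$. Riemann sums approximate these convolutions by positive combinations of functions $S'(\lambda(t-b))$. Integrate twice and absorb the linear terms in $J$. This proves the claim. By persistence we may replace $E$ with $\tilde E$.

Now add one neuron for each $h$:

$$C_i\dot x_i=-\kappa x_i+J_i+\sum_hc_h\alpha_{hi}S(x_h)+m\,\partial(V_1V_2)/\partial V_i,$$

$$\epsilon c_h\dot x_h=-c_hx_h+c_h\beta_h+\sum_ic_h\alpha_{hi}S(x_i).$$

This is a Hopfield circuit with $T_{ih}=T_{hi}=c_h\alpha_{hi}$. Its time constants are $C_i/\kappa$ and $\epsilon$. For small $\epsilon$ it has a slow manifold near $x_h=\alpha_h\cdot V+\beta_h$, with limiting dynamics given by $\tilde E$. Apply persistence inside the slow manifold. The remaining normal directions contract at a rate of order $1/\epsilon$, so the resulting manifold is $r$-attracting in the full circuit. Q.E.D.

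## IV. STABILITY-CONVERGENCE DILEMMA AND THE HEBB STABILITY THEOREM

Neurons descend an energy surface while learning moves that surface. This is the stability-convergence dilemma of [15]. For the energy

$$E=\sum_i\int_0^{x_i}S_i'b_i\,d\xi-\frac12\sum_{i,j}T_{ij}S_iS_j-\sum_em_ep_e,$$

equation (6) gives

$$E(t)-E(0)=-\int_0^t\sum_i\frac{S_i'}{a_i}\dot x_i^2\,dt-\sum_eW_e(t),\qquad W_e(t)=\int_0^tp_e\,dm_e . \tag{11}$$

The Hebb inequality limits how much energy the last sum can supply.

### A. Hebb Stability Theorem

Suppose each plastic synapse of a network obeys a scalar or forgetting law that satisfies (2). The laws may differ between synapses. Then all velocities tend to zero along every bounded trajectory.

*Proof.* We first show that each $W_e$ is bounded below. For a scalar law, $W_e-\Theta(m_e)$ is nondecreasing by (3), and $\Theta(m_e)$ is bounded.

For a forgetting law, choose $D$ and $\Omega_1$ to contain the trajectory. Given $T$, repeat the input on $[0,T)$ periodically, and let $\tilde w$ be the periodic response. On $[0,T]$ we have $|w-\tilde w|\le C'e^{-\lambda t}$, with $C'$ independent of $T$. The function $m_wF$ is Lipschitz on $\Omega_1\times D$. So $W_e(T)$ differs from $\oint p\,d\tilde m\ge0$ by an amount bounded independently of $T$.

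Since $E$ is bounded, (11) now shows that every $W_e$ is bounded and that $\int_0^\infty|\dot x|^2dt<\infty$. Since $\dot x$ is uniformly continuous, $\dot x\to0$.

Consider a complete trajectory in the limit set. Its activations are constant. At a forgetting synapse, $\dot w_e$ then solves $\dot\zeta=F_w\zeta$ and is bounded for all negative time. So $\dot w_e=0$.

At a scalar synapse, $W_e-\Theta(m_e)$ converges along the original trajectory. By continuous dependence, its increments vanish along the limit trajectory. Thus $\int(p_e-\theta)F\,dt=0$ over every interval, and strictness in (3) gives $F=0$. So the limit set consists of equilibria. Q.E.D.

## V. SYNAPTIC ENGINES

A cycle of positive work is produced by external forcing. We need a circuit that produces it unaided and recovers from disturbances. First-order neurons have no inertia with which to keep time. But we can choose where in the cycle they dissipate energy, and where they yield to the synapse.

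*Engine Lemma:* For every active law and every signal function, some gradient circuit with $d=4$ has a hyperbolic attracting periodic orbit $(\bar y(t),\bar w(t))$ such that $\bar y$ is an embedded closed curve.

*Proof.* Take a cycle $(\bar s,\bar w)$ of period $T$ and work $A>0$. Take smooth positive $T$-periodic functions $\eta$ and $\rho$, with $\oint\eta\,dt=A$. We first build a circuit from these data. We then choose the data for each kind of law.

*The circuit.* The signals $\bar s$ determine $\bar y_1,\bar y_2$ through (8). Take $C_1=C_2$ so small that $\dot{\bar y}_1^2+\dot{\bar y}_2^2<\eta$. Let $(\bar y_3,\bar y_4)$ move once around a circle of suitable radius, with speed $(\eta-\dot{\bar y}_1^2-\dot{\bar y}_2^2)^{1/2}$. Then $\bar y$ is embedded and $|\dot{\bar y}|^2=\eta$.

Let the columns of $Z(\phi)$ be a smooth periodic orthonormal frame normal to $\bar y$. Use tubular coordinates $y=\bar y(\phi)+Z(\phi)n$. Put $\xi=\bar m\nabla p(\bar y)-\dot{\bar y}$, and for $K>0$ define

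$$U=\int_0^\phi\xi\cdot\dot{\bar y}\,dt+\xi(\phi)\cdot Z(\phi)n+\frac{K|n|^2}{2\rho(\phi)} . \tag{12}$$

This is single-valued because $\oint\xi\cdot\dot{\bar y}\,dt=A-\oint\eta\,dt=0$. Its gradient on the curve is $\xi$. So $(\bar y,\bar w)$ solves (9).

*The linearization.* Put $\zeta=w-\bar w(\phi)$. Write $[n]$ for any term linear in $n$ whose periodic coefficients do not depend on $K$ or $\rho$. To first order in $(\zeta,n)$,

$$\dot{\bar y}\,\dot\phi+Z\dot n=\dot{\bar y}+(m_w\zeta)\nabla p-(K/\rho)Zn+[n].$$

The tangential and normal components of this equation, together with (1), give

$$\dot\phi-1=(\dot p/\eta)\,m_w\zeta+[n],$$

$$\dot n=-(K/\rho)n+(m_w\zeta)Z^T\nabla p+[n], \tag{13}$$

$$\dot\zeta=F_w\zeta+(F_{\dot s}\dot s-F)(\dot\phi-1)+F_{\dot s}\,Ds\,Z\dot n+[n].$$

Here $Ds$ is the Jacobian of $s(y)$, and all coefficients are evaluated on the cycle. The variable $\nu=\zeta-F_{\dot s}\,Ds\,Zn$ therefore obeys

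$$\dot\nu=\Lambda\nu+[n],\qquad \Lambda=F_w+\frac{\dot p}{\eta}\,(F_{\dot s}\dot s-F)\,m_w . \tag{14}$$

Suppose $\dot\nu=\Lambda\nu$ is exponentially stable. Then it has a periodic positive definite quadratic Lyapunov function with derivative $-|\nu|^2$. Add $|n|^2$ to this function and take $\rho=1$. Along (13) and (14) the sum has derivative at most

$$-|\nu|^2+C|\nu||n|+(C-2K)|n|^2 .$$

This is negative definite for large $K$. So in the first three cases below it suffices to make $\Lambda$ stable.

*1) Scalar laws.* Here $\Lambda=F_m+b/\eta$, where

$$b=\dot p\,(F_{\dot s}\dot s-F). \tag{15}$$

The threshold lemma gives a cycle with $A>0$ on which $b=-\dot p\,\dot m$ is negative on some closed interval. Let $\eta_0\ge0$ be smooth and periodic, and let it vanish exactly on that interval. Put $\eta=\delta+c\eta_0$, with $c$ fixed by $\oint\eta\,dt=A$. As $\delta\to0$, the function $\eta$ stays bounded below where $b\ge0$. Hence $\oint\Lambda\,dt\to-\infty$.

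*2) Differential Hebb laws.* The same choice of $\eta$ works once we find a cycle with $A>0$ on which (15) is somewhere negative. For (4) we have $b=\dot p(\dot u\dot v+m-\beta p)$.

Choose a constant $v_0\in I\setminus\{0\}$ and a smooth nonconstant $2\pi$-periodic $u_0(t)\in I$. Put $p_0=u_0v_0$ and $m_0=\dot p_0+L$, with $L$ so large that $m_0>\beta p_0$. Put $h=2(\dot m_0+m_0-\beta p_0)$. For large integers $j$ use the input

$$u=u_0+j^{-1}h\sin jt,\qquad v=v_0+j^{-1}\sin jt .$$

The product $\dot u\dot v$ is bounded and converges weakly to $h/2$. So the periodic solution of (4) converges uniformly to $m_0$, and its derivative is bounded and converges weakly to $\dot m_0$. Hence

$$A\to-\oint p_0\dot m_0\,dt=\oint\dot p_0^2\,dt>0 .$$

At the zeros of $\cos jt$ we have $\dot v=0$ and $b=\dot p_0(m_0-\beta p_0)+o(1)$. These zeros become dense, so $b<0$ at one of them.

*3) Forgetting laws.* We make the signals rest for most of the cycle, so that the synapse has little time to disturb the phase.

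By $L^1$ continuity, some periodic step input in a square $D$ has positive work. Replace its jumps by smooth transitions of duration $\delta$ and speed $O(1/\delta)$. As $\delta\to0$, the work stays bounded away from zero and $\oint\sqrt{1+\dot p^2}\,dt$ stays bounded. Choose

$$\eta=c\sqrt{1+\dot p^2},\qquad \oint\eta\,dt=A .$$

Then $c$ is bounded away from zero. So $\dot p/\eta$ is uniformly bounded, and it vanishes outside a set of measure $O(\delta)$ in each period. Thus $\oint\|\Lambda-F_w\|\,dt=O(\delta)$. By forgetting and Gronwall's inequality, the transition matrix of $\Lambda$ has norm at most

$$C\exp\Big(-\lambda t+C\int_0^t\|\Lambda-F_w\|\,dt\Big).$$

This decays exponentially for small $\delta$.

*4) The differential competitive law.* Here $\Lambda=-\dot v$ has mean zero for every $\eta$. We must use $\rho$ instead.

Let $v$ oscillate sinusoidally across a compact interval in $I\setminus\{0\}$. Let $\chi\ge0$ be a nonzero smooth function supported in the interior of that interval. Fix $u_0\in I\setminus\{0\}$. While $v$ falls, put $m=u=u_0$. While $v$ rises, put

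$$m=u_0+\epsilon\chi(v),\qquad u=m+\epsilon\chi'(v).$$

This is a cycle of (5). Integration by parts gives $A=\epsilon u_0\int\chi\,dv+O(\epsilon^2)$. Choose $\epsilon$ small and of the same sign as $u_0$, and put $\eta=A/T$.

By (5), the quantity $q=e^vm$ obeys $\dot q=\gamma(y)\cdot\dot y$, where $\gamma=u\nabla e^v$. Replace $\nu$ by

$$\nu=q-\bar q(\phi)-\gamma(\bar y(\phi))\cdot Zn .$$

To first order,

$$\dot\nu=\big[(D\gamma^T-D\gamma)\dot{\bar y}\big]\cdot Zn=e^v(\dot v\nabla u-\dot u\nabla v)\cdot Zn=:Bn .$$

Also $\zeta=e^{-v}\nu+[n]$. So (13) reads $\dot n=-(K/\rho)n+G\nu+[n]$, with $G=e^{-v}Z^T\nabla p$. The vector $\dot v\nabla u-\dot u\nabla v$ is normal to the curve, and $\nabla u\perp\nabla v$. Hence

$$BG=v\dot v\,|\nabla u|^2-u\dot u\,|\nabla v|^2 .$$

Near a turning point of $v$ we have $\dot u=0$, and $v\dot v$ takes both signs. So $BG<0$ somewhere. Make $\rho$ so large there that $\rho BG$ has negative mean $-a$.

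With $\tilde n=n-(\rho/K)G\nu$ the equations become

$$\dot\nu=K^{-1}\rho BG\,\nu+B\tilde n,\qquad \dot{\tilde n}=-(K/\rho)\tilde n+O(|\tilde n|)+O(|\nu|/K).$$

The function $\Pi(t)=\exp[-(2/K)\int_0^t(\rho BG+a)\,dt]$ is periodic and tends uniformly to 1 as $K\to\infty$. For large $K$, and constants $C,c>0$ independent of $K$,

$$\frac d{dt}\big(\Pi\nu^2+K|\tilde n|^2\big)\le-\frac aK\nu^2+C|\nu||\tilde n|-cK^2|\tilde n|^2 .$$

The right side is negative definite once $4acK>C^2$. Q.E.D.

## VI. ONE-SYNAPSE UNIVERSALITY AND THE LEARNING DICHOTOMY

A gradient flow has no recurrence away from its equilibria. But the suspension flow of any diffeomorphism is the gradient flow of an *angle*. An engine can keep pulling that angle forward.

### A. One-Synapse Universality Theorem

Fix an active law and a signal function $S$. Let $f$ be a smooth diffeomorphism of a closed manifold $\Sigma$. Let $r\ge1$ be an integer, and let $\delta>0$. Then some Hopfield circuit (7) has the following properties.

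1. Exactly one synapse is plastic, and it obeys the given law.
2. Every neuronal time constant $R_iC_i$ is less than $\delta$.
3. The circuit has an $r$-attracting manifold with a global cross section $C^r$-diffeomorphic to $\Sigma$. The return map is $\delta$-close to $f$ in $C^r$.

Property 3 survives all sufficiently small $C^r$ perturbations of the equations.

*Proof.* Let $M$ be $\Sigma\times\mathbb R$ with $(z_0,\psi+2\pi)$ identified with $(f(z_0),\psi)$. The vector field $g=\partial/\partial\psi$ has return map $f$ on the section $\psi=0$. Choose a Riemannian metric on $M$ in which $g$ is a unit vector orthogonal to $\ker d\psi$. Then $g$ is the gradient of the angle $\psi$.

Every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space [19]. Embed $M$ in this way. Let $\operatorname{pr}$ be the nearest-point projection onto $M$ from a tubular neighborhood, and extend $\psi$ by $\psi(z)=\psi(\operatorname{pr}z)$.

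Take the circuit of the engine lemma, with periodic orbit $\Gamma$, phase $\phi(y)$, and frequency $\omega=2\pi/T$. For a positive integer $N$ put

$$\Delta=\omega\phi(y)-N\psi(z)\pmod{2\pi},\qquad W=-\frac{2\omega}{N^2}\cos\Delta+\frac12|z-\operatorname{pr}z|^2 .$$

First leave the engine unchanged and let it drive $z$:

$$\dot z=-\nabla_zW=\frac{2\omega}N\sin\Delta\,\nabla\psi-(z-\operatorname{pr}z). \tag{16}$$

Since $\nabla\psi\perp z-\operatorname{pr}z$, the distance from $z$ to $M$ decays as $e^{-t}$. On the invariant set $\Gamma\times M$ we have

$$\dot\Delta=\omega(1-2\sin\Delta).$$

So the subset $\hat M\subset\Gamma\times M$ where $\Delta=\pi/6$ is invariant. It is a smooth graph over $M$, and on it $\dot z=(\omega/N)g$. Its return map is exactly $f$.

The normal linearization at $\hat M$ is block triangular. Its blocks govern the deviation from $\Gamma$, the displacement from $M$, and $\Delta-\pi/6$. Their decay rates are the Floquet rate of $\Gamma$, then $1$, then $\sqrt3\,\omega$. None depends on $N$. The tangential growth rates are $O(1/N)$ in both time directions. Fix $N$ so large that $\hat M$ is $r$-attracting.

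Now restore the reaction of $z$ on the engine. Form the gradient circuit with coordinates $(y,\sqrt\epsilon\,z)$ and potential $U(y)+\epsilon W(y,z)$. In the variables $(y,w,z)$, equation (16) is unchanged, while $\dot y$ gains the term $-\epsilon\nabla_yW$. This is a $C^r$-small perturbation, including its effect on $\dot s$ in (1). So $\hat M$ persists for small $\epsilon$. Fix such an $\epsilon$ and apply the realization lemma.

The resulting manifold is a $C^r$ graph over $M$. Its vector field projects to one as close as we please in $C^r$ to $(\omega/N)g$. So $\psi=0$ remains a global cross section, with return map $C^r$-close to $f$. Persistence gives the last assertion. Q.E.D.

Every $C^r$-open property of diffeomorphisms that occurs at all therefore occurs robustly in these circuits. A one-point $\Sigma$ gives a limit cycle. A hyperbolic torus automorphism gives a chaotic attractor. Smale [22] found an open set of diffeomorphisms none of which is structurally stable. That choice gives an attractor whose return map no small perturbation of the circuit can make structurally stable.

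### B. Learning Dichotomy Theorem

A scalar or forgetting law is unconditionally stable if and only if it obeys the Hebb inequality. Otherwise it is universal in the sense of the preceding theorem. In particular, a scalar law is unconditionally stable if and only if it satisfies (3) for some threshold function $\theta$.

*Proof.* If (2) holds, apply the Hebb stability theorem. If it fails, the universality theorem applies, and it supplies a periodic orbit. The last statement follows from the threshold lemma. Q.E.D.

### C. Some Familiar Laws

Let $I=(0,1)$. In each row below, $P$ strengthens the synapse and $Q$ weakens it, although $p(P)<p(Q)$. So each law is universal.

| Law | $F(m,u,v)$ | $m$ | $P$ | $Q$ |
|---|---|---|---|---|
| Competitive | $v(u-m)$ | $0.5$ | $(0.6,0.1)$ | $(0.4,0.9)$ |
| Oja [20] | $v(u-mv)$ | $0.5$ | $(0.6,0.1)$ | $(0.4,0.9)$ |
| Anti-Hebb | $-m-uv$ | $-0.2$ | $(0.6,0.1)$ | $(0.4,0.9)$ |
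| Covariance, fixed means | $-m+(u-\frac12)(v-\frac12)$ | $0$ | $(0.1,0.1)$ | $(0.4,0.9)$ |
| BCM [2], fixed threshold | $uv(v-\frac12)$ | any | $(0.1,0.6)$ | $(0.9,0.4)$ |

The competitive stability argument in [15] sets $v$ equal to 0 or 1 and treats steep sigmoids as an approximation to that case. The first row shows that no finite steepness gives unconditional stability. The offending circuit depends on the steepness.

The theorem also suggests a repair. The law

$$\dot m=v\,(uv-m) \tag{17}$$

agrees with the competitive law when $v$ is 0 or 1. It satisfies (3) with $\theta(m)=m$, so it is unconditionally stable at every steepness.

Hidden variables can spoil a law that sees only the Hebb product. Let $m$ be the output of $k$ unit-rate low-pass filters in series, driven by $uv$. This law is forgetting. If $p$ has Fourier coefficients $p_j$ at frequencies $\omega_j$, then

$$\oint p\,dm=T\sum_j|p_j|^2\,\frac{\omega_j\sin(k\arctan\omega_j)}{(1+\omega_j^2)^{k/2}} .$$

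All terms are nonnegative when $k\le2$. When $k\ge3$, a suitable sinusoid makes the sum negative. So a Hebb synapse with one such eligibility trace is unconditionally stable, while one with two traces in series is universal.

## VII. TWO NEURONS AND THE CONVERSE ABAM THEOREM

The circuits above are large and contain fixed synapses. The ABAM theorem in [15, (41)–(43)] has no fixed synapses, but it allows general $a_i$ and $b_i$. For positive signals, its smallest instance already forces the threshold condition.

### A. Converse ABAM Theorem

Let $I\subset(0,\infty)$, and let a scalar law violate (2). For any signal functions $S_1,S_2$, some two-neuron network (6) with one plastic synapse and all $T_{ij}=0$ has a hyperbolic periodic orbit. The orbit need not be attracting.

*Proof.* Choose $m_0,P,Q$ with $F(m_0,P)>0>F(m_0,Q)$ and $p(P)<p(Q)$. These conditions are open. So we may assume that $m_0\ne0$ and that $P$ and $Q$ differ in both coordinates. They then lie on a curve $v=\gamma(u)=cu^\alpha$ with $\alpha\ne0,-1$. The product $p(u)=u\gamma(u)$ is a coordinate on this curve. Write $h(p)=F(m_0,u,\gamma(u))$.

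Choose a smooth function $R(p)$ with exactly two critical points, a nondegenerate maximum at $p(P)$ and a nondegenerate minimum at $p(Q)$. Make its outer branches so steep that, between the two critical values, $h>0$ on the left branch and $h<0$ on the right branch. Put

$$a_i=\frac{k}{\epsilon^2S_i'},\qquad b_1=m_0\gamma(u)+\epsilon R(p(u))p'(u),\qquad b_2=m_0\gamma^{-1}(v).$$

With $m=m_0+\epsilon\mu$ and $t=\epsilon\tau$, the network becomes

$$u_\tau=\frac{km_0}\epsilon[v-\gamma(u)]+k(\mu v-Rp'),$$

$$v_\tau=\frac{km_0}\epsilon[u-\gamma^{-1}(v)]+k\mu u,\qquad \mu_\tau=F(m_0+\epsilon\mu,u,v).$$

The fast field vanishes on $v=\gamma(u)$. Its Jacobian there is symmetric, with transverse eigenvalue $-km_0(\gamma'+1/\gamma')\ne0$. So the slow-manifold theorem applies, with orthogonal projection. The limiting system is

$$p_\tau=\frac{k\,p'(u)^2}{1+\gamma'(u)^2}\,[\mu-R(p)],\qquad \mu_\tau=h(p).$$

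For large $k$ this is a planar fast-slow system with an S-shaped critical curve. Its outer branches attract and its middle branch repels. Its folds are nondegenerate, $h$ is nonzero at them, and the slow flow on the two outer arcs runs toward them. Under these conditions there is a hyperbolic relaxation cycle for all large $k$ [18, Theorem 2.1]. Fix such a $k$. The cycle persists on the slow manifold for small $\epsilon$, and the remaining direction is hyperbolic. Q.E.D.

## VIII. NOISE AND THE HEBB INEQUALITY

The ultimate concern of [15] is whether learning withstands noise. Write a network as $\dot z=X(z)$ and add standard Brownian motion:

$$dz=X(z)\,dt+\sigma\,dB .$$

Itô's formula adds a term $\frac12\sigma^2\nabla^2L$ to the drift of a smooth Lyapunov function $L$. So its expectation need not decrease at positive noise. We ask instead whether the network's own motion dies out as the noise does.

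Start at a point of a compact subset $\mathcal K$ of the state space, and let $\tau$ be the exit time from $\mathcal K$. Define the mean-squared drift

$$\mathcal V(\sigma,T)=\frac1T\,\mathbb E\int_0^{T\wedge\tau}|X(z)|^2dt .$$

Standard small-noise arguments [10] carry the dichotomy over to $\mathcal V$.

### A. Noise Dichotomy Theorem

If a scalar or forgetting law obeys (2), then $\mathcal V(\sigma,T)\to0$ as $\sigma\to0$ and $T\to\infty$, for every network, every $\mathcal K$, and every starting point. For an active law there are a one-synapse Hopfield circuit, a set $\mathcal K$, a starting point, and $c>0$ such that $\mathcal V(\sigma,T)\ge c$ for all small $\sigma$ and all $T\le e^{c/\sigma^2}$.

*Proof.* Define measures of mass at most one on $\mathcal K$ by

$$\int\varphi\,d\mu_{\sigma,T}=\frac1T\,\mathbb E\int_0^{T\wedge\tau}\varphi(z)\,dt .$$

For smooth $\varphi$, Itô's formula gives $\int X\cdot\nabla\varphi\,d\mu_{\sigma,T}=O(T^{-1}+\sigma^2)$. So every weak limit $\mu$ satisfies $\int X\cdot\nabla\varphi\,d\mu=0$.

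Cut off $X$ outside a neighborhood of $\mathcal K$, and let $\Phi_t$ be its flow. The test functions $\varphi\circ\Phi_t$ show that $\mu$ is invariant. Its support therefore consists of bounded trajectories of the network. By the Hebb stability theorem,

$$\int|X|^2d\mu=\int|X\circ\Phi_t|^2d\mu\to0\qquad(t\to\infty).$$

This proves the first assertion.

For an active law, start on a hyperbolic attracting cycle from the universality theorem. Near it there is a positive definite quadratic form $H$ in the transverse coordinates with $X\cdot\nabla H\le-\lambda H$ and $|\nabla H|^2\le CH$. Let $\mathcal K=\{H\le h_0\}$, with $h_0$ so small that $X\ne0$ on $\mathcal K$. Put $a=\lambda/C$. The generator applied to $e^{aH/\sigma^2}$ is at most

$$e^{aH/\sigma^2}\Big(C'-\frac{a\lambda H}{2\sigma^2}\Big)\le C'',$$

with $C''$ independent of $\sigma$. Dynkin's formula gives $\Pr(\tau\le T)\le(1+C''T)e^{-ah_0/\sigma^2}$. For $c<ah_0$, small $\sigma$, and $T\le e^{c/\sigma^2}$, this is at most $\frac12$. Then $\mathcal V\ge\frac12\min_{\mathcal K}|X|^2$. Decrease $c$ if necessary. Q.E.D.

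## IX. CONCLUSIONS

For scalar and forgetting laws, stability in all symmetric networks can be decided by examining one isolated synapse. A scalar law may let the two signals set its learning *rate* in any way. The *direction* of learning must respect a weight-dependent threshold on their product. In this sense stability demands Hebb's product.

For the engineer, (2) is a component test. Scalar and forgetting synapses that pass it can be combined freely, and (17) is a competitive law that passes. A synapse that fails it can be certified only together with its circuit. For the biologist, the universality theorem shows that reciprocal wiring alone places little limit on long-term dynamics once one synapse is active.

The results have limits. The universal circuits are designed, their attractors are local, and we have not bounded their size. An active law may still converge in particular feedback networks or in feedforward use. We have not classified velocity-dependent laws other than (4) and (5), or multivariable laws that do not forget.
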